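# Minimum Cost Network Coding Can Require Nearly Quadratic Decoding

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we ask how much computation the terminals of a coded multicast must perform when the code is chosen in the best possible way. We prove two unconditional lower bounds for zero-error block codes on acyclic networks with two terminals. First, for every large even $N$ there is a network with rate one, linear costs and no capacity constraints whose minimum cost is attained only at time units divisible by $N$. Every code attaining it, linear or not, needs decoding circuits of size $\Omega(N^2/\log N)$. Second, for every fixed finite field and fixed time unit, there are networks of arbitrarily large capacity $N$ in which every linear code of rate at least $(1-1/2400)N$ needs $\Omega(N^2/\log N)$ decoding operations. In a capacitated version, the same holds for linear codes whose cost is within a factor $1+1/2400$ of the minimum. The bounds are tight up to constant factors. The networks are obtained by counting and are not explicit.**

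## I. Introduction

Allowing the nodes of a network to combine packets can raise the throughput of a multicast and lower its cost. The terminals pay for this gain in computation, since they must undo the mixing. A basic question is how large this computation has to be.

Ahlswede *et al.* [1] showed that coding achieves the min-cut rate, and Li *et al.* [2] showed that linear codes suffice. Such codes can be chosen at random [3] or built in polynomial time [4]. Lun *et al.* [5] reduced minimum cost multicast with linear costs to a linear program (LP). In these constructions, a terminal generally recovers a block of $K$ packets by applying a dense $K\times K$ matrix.

Cui and Ho [6] pointed out the consequence for minimum cost multicast. The LP optimum may be fractional, and lengthening the time unit by a factor $n$ to make it integral multiplies the decoding work of a random code by $n^2$. They suggested that cost trades off against complexity and delay, and gave approximation algorithms for the integral problem. Later work on that problem includes an approximation algorithm for rate two [7] and nearly tight hardness for unbounded rate [8].

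The complexity estimate in [6] concerns one family of codes, and a better code might avoid it. Chunked codes [9], batched sparse codes [10] and permute-and-add codes [11] reduce the work of encoding or decoding in various regimes, usually at a small loss in rate. The closest lower bounds count coding points inside the network [12], [13]. They do not bound the work at a terminal, because a matrix produced by many coding points may still have a fast algorithm. To our knowledge, no superlinear lower bound on the decoding complexity of the best multicast code was known.

In this paper, we show that the quadratic growth identified in [6] is unavoidable in the worst case, up to a logarithmic factor, already with two terminals.

- **Exact minimum cost (Theorem 1).** There are rate-one networks whose minimum cost requires a time unit of at least $N$ and decoders of size $\Omega(N^2/\log N)$. This holds for all time units and packet lengths, and for nonlinear codes.
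- **Constant slack (Theorem 2 and Corollary 1).** For linear codes with a fixed finite field and a fixed time unit, there are networks of capacity $N$ where the same bound holds even if a fraction $\delta=1/2400$ of the rate is given up. A capacitated version allows a fraction $\delta$ of extra cost instead. The constant $\delta$ does not depend on the field or the time unit.

Thus no fixed field and fixed time unit give linear codes that approach capacity on all networks with near-linear decoding.

Both proofs show that the two decoders reveal a large part of the network's topology, and then apply Shannon's counting argument [14]. Coded packets have been used to infer topology before [15], [16], with a code that is random or designed for the purpose. Here the code may be designed to hide the topology, and only its decoders are known. Lemma 2 is related to the recovery of a planar network's weights from its transfer matrix [17], and its use of three observations adapts the intersection of three flags in [18]. The main difficulty lies in Theorem 2, where the decoders no longer determine the transfer matrices and the code may be degenerate in many places.

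## II. Model, Background and Motivation

### A. Network Codes and Their Cost

A network is a directed acyclic graph with a source $s$ and terminals $t_1,t_2$. Arc $e$ has capacity $c_e$, possibly infinite, and cost $a_e$ per unit rate.

A *code* with time unit $n$ and rate $h$ delivers a message of $nh$ packets. Arc $e$ carries an integer number $nz_e$ of packets, where $z_e\le c_e$. These are functions of the packets entering the tail of $e$, or of the message if the tail is $s$. Terminal $t_r$ applies a *decoder* $D_r$ to the packets it receives and must always obtain the message. The cost of the code is $\sum_e a_ez_e$. In a *linear code* over $\mathbb F_q$, packets are treated as field elements and all maps are linear.

By the cut-set bound, the vector $\mathbf z$ of any code is feasible for the LP of [5]:

$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_e a_ez_e\\ \text{subject to}\quad&f^{(r)}\text{ is an } s\text{–}t_r\text{ flow of value }h,\\&0\le f^{(r)}_e\le z_e\le c_e,\qquad r=1,2.\end{aligned}\tag{1}$$

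We call the optimal value of (1) the *minimum cost*.

### B. Decoding Complexity

We use two standard measures. If packets are bit strings, a decoder is computed by a *Boolean circuit* with gates of fan-in two. For a linear code, a decoder is computed by a *linear circuit*, in which each gate forms a linear combination of two earlier packets with fixed coefficients. The size of a circuit counts its inputs, gates and outputs.

The *decoding complexity* of a code is the least total size of circuits for $D_1$ and $D_2$. The circuits may be tailored to the network. Nothing is charged for finding them, for inverting matrices, or for work at the source and the intermediate nodes.

There are $S^{O(S)}$ pairs of Boolean circuits of total size at most $S$. The same bound holds for linear circuits with unspecified coefficients, which we call *skeletons*. With coefficients in $\mathbb F_q$, the bound is $(qS)^{O(S)}$. Logarithms are to base 2 unless indicated.

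For fixed $q$, Lupanov's method [19] applies any $K\times K$ matrix with $O(K^2/\log K)$ gates. It divides the inputs into groups of about $\frac12\log_qK$, computes all linear combinations within each group, and forms each output by adding one combination from each group. Our lower bounds match this upper bound.

### C. A Family of Networks

Fix integers $m,w\ge2$, and let $N=mw$. A *site* is a pair $(i,j)$ with $1\le j\le i\le m$. It lies in row $i$, column $j$ and *level* $i-j$. There are $M=m(m+1)/2$ sites. A *wiring* $\sigma$ assigns a permutation $\sigma_{ij}$ of $\{1,\dots,w\}$ to each site.

The network $\mathcal G_\sigma$ has $w$ arcs $(i,j,p)$, $1\le p\le w$, at each site. We call them *cores*. The cores at site $(i,i)$ have tail $s$ and form *source block* $i$. All other ends of cores are distinct nodes. The cores are joined into $2N$ paths:

- *Row lane* $(i,p)$ traverses the cores $(i,i,p),(i,i-1,p),\dots,(i,1,p)$ and ends at $t_1$.
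- *Column lane* $(j,p')$ traverses the cores $(i,j,\sigma_{ij}^{-1}(p'))$ for $i=j,\dots,m$ and ends at $t_2$.

Each lane has its own arcs between consecutive cores and into its terminal. These are called *row arcs* or *column arcs*. Lanes $(i,p)$ and $(j,p')$ *meet*, that is, share a core, exactly when $j\le i$ and $\sigma_{ij}(p)=p'$. For $w=1$ this would be a triangular grid of crossing paths, similar to the examples with many coding points in [12], [13].

A core at a site $(i,j)$ of positive level is fed by one core at $(i,j+1)$ and one at $(i-1,j)$. Hence the level rises by one from each core of a path to the next, and site $(i,j)$ depends only on source blocks $j,\dots,i$.

Suppose that every arc carries one packet, the source cores carry $N$ message packets, and every other core carries the sum of its two inputs. Each row lane then delivers its own source packet plus a combination of packets from earlier blocks. Each column lane does the same with later blocks. Both terminals can therefore decode, over any field. We call this the *sum code*.

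## III. Lower Bounds

### A. Codes of Minimum Cost

In this subsection, $h=1$, $w=2$, and all capacities are infinite. Source cores cost $4m+2$, other cores cost $2$, and row and column arcs cost $1$.

Call $\sigma$ *connected* if the graph on the lanes, in which two lanes are adjacent when they meet, is connected. This graph is a double cover of a connected graph on the $m$ rows and $m$ columns. If it is disconnected, each of its two components contains one lane from every row and column, and this partition determines $\sigma$. So at most $2^{2m}$ of the $2^M$ wirings are disconnected.

*Lemma 1:* If $\sigma$ is connected, the minimum cost of $\mathcal G_\sigma$ is $6m+2$, and it is attained only by $z_e=1/N$ for all $e$.

*Proof:* Split each cost into two parts $(a^{(1)}_e,a^{(2)}_e)$. Use $(1,0)$ on row arcs, $(0,1)$ on column arcs, $(3m+2-2i,\ m+2i)$ on the cores of source block $i$, and $(1,1)$ on the other cores.

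An $s$–$t_1$ path that starts in block $i$ and uses $g$ column arcs has $i$ row arcs and $i-1+g$ cores of positive level. Its $a^{(1)}$-length is $3m+1+g$. Likewise, an $s$–$t_2$ path that uses $g$ row arcs has $a^{(2)}$-length $3m+1+g$. Every feasible solution of (1) therefore satisfies

$$\sum_ea_ez_e=6m+2+\sum_{r=1}^2\sum_ea^{(r)}_e\big(z_e-f^{(r)}_e\big)+\sum_{\text{column arcs }e}f^{(1)}_e+\sum_{\text{row arcs }e}f^{(2)}_e .$$

All the sums on the right are nonnegative. They vanish when $z_e=1/N$ and each lane carries flow $1/N$.

Conversely, suppose that they vanish. Then $f^{(1)}$ is constant along each row lane and equals $\mathbf z$ there. The same holds for $f^{(2)}$ and the column lanes. Lanes that meet have the same value, so $\mathbf z$ is constant by connectedness. The constant is $1/N$ because $f^{(1)}$ has value one. □

By Lemma 1, a minimum cost code with time unit $n$ sends exactly $n/N$ packets on every arc. We next show that its decoders identify the wiring. We say that a set of arcs *determines* a function of the message if the function can be computed from the packets on those arcs.

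*Lemma 2:* Consider any code on $\mathcal G_\sigma$ in which each arc carries one symbol from a finite set $\Gamma$, $|\Gamma|\ge2$, and there are $|\Gamma|^N$ messages. Let $j\le i$ and $\ell=i-j$. Row lane $(i,p)$ meets column lane $(j,p')$ if and only if some nonconstant function of the message is determined by each of the following sets:

- $E_1$, the arcs entering $t_1$ from rows $1,\dots,i-1$ and from lane $(i,p)$;
- $E_2$, the arcs entering $t_2$ from columns $j+1,\dots,m$ and from lane $(j,p')$;
- $E_3$, the arcs entering $t_1$ from rows $\ell+1,\dots,m$.

*Proof:* Call a set of $N$ arcs a *tight cut* if it separates $s$ from a terminal. The map from messages to the symbols on a tight cut is injective, and hence a bijection onto $\Gamma^N$. This has two consequences.

(a) A function determined by each of two subsets of a tight cut is determined by their intersection.

(b) If $r$ arcs of a tight cut are determined by some set of $r$ arcs, then the two sets are *equivalent*, meaning that each determines the other. Indeed, the first set takes $|\Gamma|^r$ values and the second takes at most that many.

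Let $L$ be the set of cores of level $\ell$. It determines $E_3$ and has the same size, so $L$ and $E_3$ are equivalent. Let $e$ and $e'$ be the cores at site $(i,j)$ on the given row lane and column lane, respectively.

The set $L$, together with the arcs entering $t_1$ from rows $1,\dots,\ell$, is a tight cut with one arc on each row lane. Let $E_1'$ consist of its arcs on the lanes used to define $E_1$. Both $E_1$ and $E_1'$ are determined by the first cores of these lanes, so they are equivalent by (b). By (a), a function is determined by each of $E_1$ and $E_3$ exactly when it is determined by

$$E_1'\cap L=\{e\}\cup\{\text{cores of }L\text{ in rows}<i\}.$$

Symmetrically, $L$ and the arcs entering $t_2$ from columns $m-\ell+1,\dots,m$ form a tight cut. The same argument shows that a function is determined by each of $E_2$ and $L$ exactly when it is determined by

$$\{e'\}\cup\{\text{cores of }L\text{ in columns}>j\}.$$

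The cores of $L$ in columns $>j$ lie in rows $>i$. Applying (a) once more, a function is determined by each of $E_1,E_2,E_3$ exactly when it is determined by $\{e\}\cap\{e'\}$. A nonconstant such function exists exactly when $e=e'$. □

For linear circuits over large fields, we need the following result of Rónyai *et al.* [20]. Over any field, a list of $u$ polynomials of degree at most $\Delta$ in $v$ variables has at most $\binom{u\Delta+v}{v}$ zero patterns. The zero pattern of a point is the set of polynomials in the list that vanish there.

*Theorem 1:* There is an absolute constant $c>0$ such that, for every sufficiently large $N=2m$ and every finite field $\mathbb F_q$, all but a fraction $2^{-m^2/4}$ of the networks $\mathcal G_\sigma$ have the following properties.

1. A minimum cost code with time unit $n$ exists if and only if $N$ divides $n$.
2. Every minimum cost code whose packets are bit strings has Boolean decoding complexity at least $cN^2/\log N$.
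3. Every minimum cost linear code over $\mathbb F_q$ has linear decoding complexity at least $cN^2/\log N$.

*Proof:* Discard the disconnected wirings. Property 1 follows from Lemma 1 and repetition of the sum code.

In a minimum cost code, each decoder is a bijection. Its inverse gives the symbols on the arcs entering that terminal as functions of the message. By Lemma 2, the pair $(D_1,D_2)$ therefore determines which lanes meet, and hence determines $\sigma$. So at most $S^{O(S)}$ connected wirings admit a minimum cost code with Boolean decoding complexity at most $S$.

For a linear code, $D_1$ and $D_2$ are invertible $n\times n$ matrices. The messages that produce zero on $E_1$ form the span of the columns of $D_1$ belonging to the other arcs into $t_1$. The analogous statements hold for $E_2$ and $E_3$. A function is determined by each of the three sets exactly when it is invariant under translation by these three subspaces. So a nonconstant such function exists exactly when their sum is not $\mathbb F_q^n$. The total number of columns involved is

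$$\big[(2(m-i)+1)+(2(j-1)+1)+2(i-j)\big]\,n/N=n .$$

Thus $\sigma_{ij}(1)=1$ exactly when a specified $n\times n$ matrix, made of columns of $D_1$ and $D_2$, is singular.

Fix a pair of skeletons of total size at most $S$, so that $N\le n\le S$. The entries of $D_1$ and $D_2$ are polynomials of degree at most $S$ in at most $2S$ coefficients. The wiring is then determined by the zero pattern of $M\le S^2$ determinants, each of degree at most $S^2$. By [20], there are $S^{O(S)}$ such patterns, whatever the field. Summing over skeletons again gives at most $S^{O(S)}$ wirings.

For $S=cN^2/\log N$ with $c$ small, the exceptional wirings number at most $2^{2m}+S^{O(S)}\le2^{m^2/4}$. There are $2^M\ge2^{m^2/2}$ wirings in all. □

The binary sum code with $n=N$ can be decoded with $O(N^2/\log N)$ gates, so Theorem 1 is tight. At this shortest possible time unit, each decoded packet takes $\Omega(n/\log n)$ operations.

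Note that the bound is in terms of $N$, and longer blocks can amortize it. Decoding $n/N$ copies of the sum code is a rectangular matrix product, which takes $N^{2+o(1)}$ operations when $n/N\le N^{0.17}$ [21]. So Theorem 1 is tight up to a factor $N^{o(1)}$ for all admissible $n\le N^{1.17}$.

### B. Linear Codes Close to Capacity

We now give every arc of $\mathcal G_\sigma$ unit capacity, so that the multicast capacity is $N=mw$. Let $m$ and $w$ be even. Fix a field $\mathbb F_q$ and a time unit $n$, and put

$$b=nw,\qquad \eta=b/42,\qquad \delta=1/2400 .$$

After padding with zeros, every arc carries exactly $n$ packets. The operation of the intermediate nodes is then described by a list $\kappa$ of $2wM$ matrices of size $n\times n$, one for each lane and each site on it. This matrix gives the contribution of the lane's core at that site to the next core of the lane, or to the packets received by the terminal. The indexing of $\kappa$ does not depend on $\sigma$.

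The pair $(\sigma,\kappa)$ defines linear maps $T_1,T_2:\mathbb F_q^{bm}\to\mathbb F_q^{bm}$ from the packets on the source cores to the packets received by $t_1$ and $t_2$.

Fix linear maps $D_1,D_2$ from $\mathbb F_q^{bm}$ to a common vector space. Call $(\sigma,\kappa)$ *valid* if there is a subspace $Z\subseteq\mathbb F_q^{bm}$ of codimension $d\le\delta bm$ on which $D_1T_1$ and $D_2T_2$ are equal and injective. A linear code of rate at least $(1-\delta)N$ with these decoders gives a valid pair, with $Z$ the image of the source's encoder. We will show that very few wirings belong to valid pairs.

Consider a valid pair. The *influence* of a packet on a core is the change in the vector received by $t_1$ when $1$ is added to that packet. Let $X_{ijp}$ be the span of the influences of the $n$ packets on core $(i,j,p)$. Let $X_{i0p}$ be the coordinate subspace corresponding to the last arc of row lane $(i,p)$. Put

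$$U_{ij}=\sum_pX_{ijp}\qquad(0\le j\le i),$$

and extend this by $U_{ij}=U_{ii}$ for $j>i$ and $U_{m+1,j}=0$. Each $U_{ij}$ has dimension at most $b$. Define

$$A_{ij}=U_{1j}+\dots+U_{ij}\qquad(0\le i,j\le m).$$

A core affects $t_1$ only through the continuations of its two lanes. So $U_{ij}\subseteq U_{i,j-1}+U_{i+1,j}$ at every site. Applying this to the sites $(i-1,j),\dots,(j,j)$, and using $U_{i'j}=U_{i',j-1}$ for $i'<j$, we obtain at every site

$$A_{ij}\subseteq A_{i-1,j-1}+U_{ij}\subseteq A_{i,j-1}+U_{i+1,j}.\tag{2}$$

We compare these spaces with one subspace that depends only on the decoders:

$$H=\{y:\ D_1y=D_2y'\text{ for some }y'\text{ supported on the lanes of columns }1,\dots,m/2\}.$$

Write $\varphi(Y)=\dim(Y\cap H)$. For subspaces $Y\subseteq Y'$,

$$0\le\varphi(Y')-\varphi(Y)\le\dim Y'-\dim Y.\tag{3}$$

Define

$$\alpha_{ij}=b+\varphi(A_{i,j-1})-\varphi(A_{ij}),\qquad\beta_{ij}=b-\dim(A_{ij}/A_{i-1,j}),$$

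the first at sites and the second for $1\le i\le m$, $0\le j\le m$. Both are nonnegative, the first by (2) and (3). Call site $(i,j)$ *good* if $i\le m/2$ and

$$\alpha_{ij}+\beta_{i,j-1}+\beta_{ij}+\beta_{i+1,j}\le\eta .\tag{4}$$

The next lemma shows that decodability forces $\varphi$ to grow at nearly the largest possible speed along each of the first $m/2$ rows.

*Lemma 3:* A valid pair has at least $m^2/16$ good sites.

*Proof:* By (2), $A_{mj}\subseteq A_{m,j-1}$. Also, $A_{mm}$ is the image of $T_1$, which has dimension at least $bm-d$. Hence, for every $j$,

$$\sum_{i=1}^m\beta_{ij}=bm-\dim A_{mj}\le d.\tag{5}$$

For $i\le m/2$, let $Z_i$ consist of the vectors of $Z$ supported on source blocks $1,\dots,i$. Then $\dim Z_i\ge bi-d$. For $x\in Z_i$, the vector $T_2x$ is supported on columns $1,\dots,i$, so $T_1x\in H$. Also $T_1x\in U_{11}+\dots+U_{ii}=A_{ii}$. Since $T_1$ is injective on $Z$,

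$$\varphi(A_{ii})\ge bi-d.\tag{6}$$

Let $Z^*$ consist of the vectors of $Z$ for which all cores of level $m/2$ carry zero. There are $m/2$ sites at this level, so $\dim Z^*\ge bm/2-d$. For these vectors, all higher levels carry zero as well. Therefore $T_1Z^*\subseteq A_{m/2,0}$, and $T_2Z^*$ vanishes on columns $1,\dots,m/2$.

Since $T_2Z_{m/2}$ vanishes on the other columns and $T_2$ is injective on $Z$, we have $Z^*\cap Z_{m/2}=0$. It follows that

$$\dim(A_{m/2,0}+H)\ge\dim T_1(Z^*+Z_{m/2})\ge bm-2d .$$

The map $D_1$ is injective on $T_1Z$, so its kernel has dimension at most $d$. Thus $\dim H\le bm/2+d$. Since $\dim A_{m/2,0}=bm/2$, we get, for $i\le m/2$,

$$\varphi(A_{i0})\le\varphi(A_{m/2,0})\le3d.\tag{7}$$

By (6) and (7), for $i\le m/2$,

$$\sum_{j=1}^i\alpha_{ij}=bi+\varphi(A_{i0})-\varphi(A_{ii})\le4d .$$

Together with (5), this shows that the left side of (4), summed over all sites with $i\le m/2$, is at most $2dm+3dm/2\le3.5\,\delta bm^2$. So at most $147\,\delta m^2<m^2/16$ of these sites violate (4). There are at least $m^2/8$ of them. □

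Order the sites by increasing column, and within a column by decreasing row. The influences at a site depend only on $\kappa$ and on the wiring at that site and earlier sites.

*Lemma 4:* Let $(\sigma,\kappa)$ and $(\sigma',\kappa)$ be valid pairs whose wirings agree at all sites before $(i,j)$. If $(i,j)$ is good for both, then $\sigma_{ij}$ and $\sigma'_{ij}$ differ in at most $w/2$ places.

*Proof:* Write $\pi=\sigma_{ij}$, $X_p=X_{ijp}$, $U=U_{ij}$ and $\alpha=\alpha_{ij}$, and use primes for the second pair. Let $A=A_{i-1,j-1}$ and $R_p=X_{i,j-1,p}$. Let $C_p$ be the span of the influences on the core at site $(i+1,j)$ that lies on column lane $(j,p)$. These spaces are the same for both pairs. Put

$$R=\sum_pR_p=U_{i,j-1},\qquad C=\sum_pC_p=U_{i+1,j}.$$

Then $A+R=A_{i,j-1}$, and

$$X_p\subseteq R_p+C_{\pi(p)},\qquad X'_p\subseteq R_p+C_{\pi'(p)}.\tag{8}$$

*Step 1: $U$ is nearly independent of $R$ and of $C$.* By (2),

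$$\varphi(A+U)\ge\varphi(A_{ij})=\varphi(A+R)+b-\alpha.\tag{9}$$

By (3), this gives $\dim(A+R+U)\ge\dim(A+R)+b-\alpha$, and hence

$$\dim(A+R+U)-\dim A\ge2b-\alpha-\beta_{i,j-1}.\tag{10}$$

Also, $\dim(U+C)\ge\dim(A_{i+1,j}/A_{i-1,j})=2b-\beta_{ij}-\beta_{i+1,j}$. Therefore

$$\dim(U+R)\ge2b-\eta,\qquad\dim(U+C)\ge2b-\eta.\tag{11}$$

Since $U\subseteq R+C$ and $\dim(R+C)\le2b$, inequality (10) also gives

$$\dim\big(A\cap(R+C)\big)\le\alpha+\beta_{i,j-1}.\tag{12}$$

*Step 2: $U$ and $U'$ nearly coincide.* The space $Q=(A+H)\cap(R+C)$ is the same for both pairs. For any subspace $Y$, the image of $Y\cap(A+H)$ modulo $A$ equals the image of $(A+Y)\cap H$. It therefore has dimension $\varphi(A+Y)-\varphi(A)$.

Taking $Y=U$ and using (9), we get $\dim(U\cap Q)\ge b-\eta$. Likewise, $\dim(U'\cap Q)\ge b-\eta$.

Taking $Y=R+C$ and using (3) and (9), the image of $Q$ modulo $A$ has dimension

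$$\varphi(A+R+C)-\varphi(A)\le\varphi(A+R)+b-\varphi(A)\le\varphi(A+U)+\alpha-\varphi(A)\le b+\alpha .$$

With (12), this gives $\dim Q\le b+2\eta$. Consequently,

$$\dim(U\cap U')\ge2(b-\eta)-(b+2\eta)=b-4\eta.\tag{13}$$

*Step 3: the permutations are close.* Let $\tau=\pi^{-1}\pi'$. Choose alternate elements from each nontrivial cycle of $\tau$, taking $\lfloor r/2\rfloor$ elements from a cycle of length $r$. This gives a set $I$ with $I\cap\tau(I)=\emptyset$, such that $\pi$ and $\pi'$ differ in at most $3|I|$ places. Let

$$W=\sum_{p\in I}\big(R_p+C_{\pi'(p)}\big)=\sum_{p\in I}R_p+\sum_{p\in\tau(I)}C_{\pi(p)} .$$

By (8), $W$ contains $X'_p$ for $p\in I$. So $\dim(U'+W)\le2n|I|+n(w-|I|)=b+n|I|$. By (13),

$$\dim(U+W)\le b+n|I|+4\eta.\tag{14}$$

On the other hand, $U+W=\sum_pY_p$, where

$$Y_p=\begin{cases}X_p+R_p,&p\in I,\\X_p+C_{\pi(p)},&p\in\tau(I),\\X_p,&\text{otherwise.}\end{cases}$$

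By (11), the nonnegative numbers $\rho_p=2n-\dim(X_p+R_p)$ sum to at most $\eta$. So do the nonnegative numbers $2n-\dim(X_p+C_{\pi(p)})$. Moreover, $\dim X_p\ge n-\rho_p$. Hence

$$\sum_p\dim Y_p\ge b+2n|I|-2\eta .$$

The summation map from the external direct sum $\bigoplus_p(R_p+C_{\pi(p)})$ onto $R+C$ has a domain of dimension at most $2b$. Its image contains $U+R$, so by (11) its kernel has dimension at most $\eta$. Since $Y_p\subseteq R_p+C_{\pi(p)}$, we obtain

$$\dim(U+W)\ge b+2n|I|-3\eta.\tag{15}$$

Comparing (14) and (15) gives $n|I|\le7\eta=nw/6$, and so $3|I|\le w/2$. □

A site offers about $w\log w$ bits of choice in its wiring and only $2wn^2\log q$ bits in its coefficients. For large $w$, Lemma 4 removes more freedom than the coefficients can supply.

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Let $m$ and $w$ be even, with $w\ge q^{256n^2}$, and let $N=mw$. For all but a fraction $2^{-m^2w}$ of the unit-capacity networks $\mathcal G_\sigma$, every linear code over $\mathbb F_q$ with time unit $n$ and rate at least $(1-\delta)N$ has linear decoding complexity at least

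$$\frac{cN^2}{w\log N}.\tag{16}$$

*Proof:* Fix $D_1,D_2$. There are $q^{2wn^2M}$ choices of $\kappa$ and at most $2^M$ choices of the set of good sites. Fix these too, and list the corresponding valid wirings one site at a time, in the order of Lemma 4.

At any site there are at most $w!$ choices. At a good site, given the earlier choices, Lemma 4 shows that all possible permutations agree with one of them in at least $w/2$ places. So there are at most

$$\binom{w}{w/2}(w/2)!=\frac{w!}{(w/2)!}$$

choices there.

Let $P$ be the fraction of the $(w!)^M$ wirings that belong to a valid pair. By Lemma 3, together with $M\le m^2$ and $(w/2)!\ge(w/6)^{w/2}$,

$$\log P\le m^2\Big(1+2wn^2\log q-\frac w{32}\log\frac w6\Big)\le-\frac{m^2w\log w}{64}.\tag{17}$$

The last step uses $2n^2\log q\le(\log w)/128$ and $\log w\ge256$.

Now consider codes whose decoding complexity is at most $S$, the quantity in (16). A decoder has at least $(1-\delta)nN$ outputs, so padding its inputs changes its size by at most a constant factor. There are therefore $(qS)^{O(S)}$ possible pairs $(D_1,D_2)$. Since $q\le N$ and $N^2/w=m^2w$, this number is at most $2^{m^2w}$ when $c$ is small. By (17), each pair serves a fraction at most $2^{-4m^2w}$ of the wirings. The union bound completes the proof. □

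For fixed $q$ and $n$, take $w=2q^{256n^2}$ and let $m$ grow. Then (16) is $\Omega(N^2/\log N)$, which matches the upper bound of Section II-B. If $q$ and $n$ grow subject to $n^2\log q=o(\log N)$, the same choice of $w$ gives $N^{2-o(1)}$.

Inequality (17) does not refer to circuits. Under any fixed way of encoding pairs of linear decoders as bit strings, it shows that almost all of these networks require $\Omega(N^2/w)$ bits.

### C. Linear Codes Close to Minimum Cost

Keep the unit capacities of Section III-B. Give the source cores cost $1$ and all other arcs of $\mathcal G_\sigma$ cost $0$. Add a node $v$, an arc $(s,v)$ of cost $2$, and arcs $(v,t_1)$ and $(v,t_2)$ of cost $0$. The three new arcs have capacity $N$. The required rate is $h=N$.

The arcs leaving $s$ must carry total rate at least $N$, so the sum code has minimum cost, namely $N$. Forwarding through $v$ costs $2N$ and needs no arithmetic at the terminals.

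*Corollary 1:* Under the hypotheses of Theorem 2, for all but a fraction $2^{-m^2w}$ of the wirings, every rate-$N$ linear code over $\mathbb F_q$ on this network with time unit $n$ and cost at most $(1+\delta)N$ has linear decoding complexity $\Omega(N^2/(w\log N))$.

*Proof:* Suppose that the code sends $K_0$ packets on the source cores and $K_1$ packets on $(s,v)$. Then

$$K_0+K_1\ge nN,\qquad K_0+2K_1\le(1+\delta)nN,$$

so $K_1\le\delta nN$. The messages for which $(s,v)$ carries only zeros thus form a subspace of dimension at least $(1-\delta)nN$.

These messages are decoded correctly when the inputs from $v$ are set to zero. Hence $(\sigma,\kappa)$ is valid for the decoders restricted in this way. After all inputs are padded to full capacity, the restricted decoders are determined by circuits of size at most a constant times the decoding complexity. The union bound in the proof of Theorem 2 therefore applies. □

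## IV. Conclusion

We showed that nearly quadratic decoding is inherent in minimum cost multicast in the worst case, even with two terminals and rate one. At exactly minimum cost, the bound holds for every zero-error block code. For linear codes with a fixed finite field and a fixed time unit, the same order of complexity is needed in capacitated networks of large rate, even when a small constant fraction of the rate or cost is given up. In both cases the decoders must encode a large part of the network.

Our proof with constant slack does not cover nonlinear codes or very long time units, and we have not optimized its constants. Explicit hard networks appear difficult to obtain, since the transfer matrices of their sum codes would give explicit binary matrices of nearly quadratic linear complexity, a long-standing open problem.
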